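# Near-Optimal Deterministic Second-Order Complexity of High-Accuracy Nonconvex-Strongly-Concave Minimax Optimization with One or Two Ill-Conditioned Dual Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a nonconvex-strongly-concave minimax problem with $\ell$-Lipschitz gradient, $\rho$-Lipschitz Hessian and condition number $\kappa$. The optimal Hessian complexity of finding a second-order stationary point is known to scale as $\kappa^{3/4}\epsilon^{-3/2}$. We show that at high accuracy, $\epsilon\lesssim\ell^2/(\kappa^3\rho)$, it takes at least three ill-conditioned dual directions to force this cost.

Let $\kappa_2$ and $\kappa_3$ be the condition numbers defined by the second and third smallest dual curvatures. Up to logarithms and a one-time start-up cost, we reduce the factor $\kappa^{3/4}$ to $\kappa_2^{3/4}$, and also to $\kappa^{1/2}\kappa_3^{1/4}$. Each bound is optimal in its own parameters among deterministic algorithms. In particular, the optimal deterministic exponent of $\kappa$ is $0$ for one dual variable and $1/2$ for two.

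In the same regime, a randomized first-order version costs $\tilde O(\kappa_2^{7/8}\epsilon^{-7/4})$. For a scalar dual this is the optimal rate of plain minimization. For sufficiently small $\epsilon$, the upper bounds extend to generalized smooth objectives at an additive cost independent of $\epsilon$.

## 1 Introduction

Adversarial and robust learning lead to problems of the form

$$\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathbb R^d}f(x,y),\tag{1}$$

where $f$ is nonconvex in $x$ and $\mu$-strongly concave in $y$. Since $\Phi$ may have saddle points, one asks for a point where its gradient is small and its Hessian is nearly positive semidefinite.

Luo et al. (2022) found such points with $O(\kappa^{3/2}\epsilon^{-3/2})$ Hessians, where $\kappa=\ell/\mu$. Yang et al. (2023) used $\tilde O(\kappa^{7/4}\epsilon^{-7/4})$ gradients. Our starting point is the ANCGDA paper (Anonymous, n.d.), which states an $\tilde O(\epsilon^{-7/4})$ rate under generalized smoothness. It asks whether minimax methods can be as efficient as accelerated minimization.

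The exponents of $\epsilon$ in these results agree with those of minimization, so the remaining difference is the power of $\kappa$. For Hessian oracles, Q. Zhou et al. (2026) and F. Zhang et al. (2026) identified the optimal power as $3/4$. That settles the question if only the smallest eigenvalue of $-\nabla^2_{yy}f$ is known. It does not distinguish a dual that is nearly flat in every direction from one with a single flat direction. This paper shows that the two have different complexity.

**Contributions.** The following statements hold at high accuracy, up to logarithms and a start-up cost. Section 4.3 gives the exact conditions.

- One ill-conditioned dual direction costs only logarithmic factors. In any dual dimension, $\kappa$ can be replaced by the second condition number $\kappa_2$, for both Hessian and gradient oracles. The direction may be unknown and may vary with $(x,y)$.
- Two ill-conditioned directions have a polynomial cost. The optimal deterministic factor for Hessian oracles is $\kappa^{1/2}\kappa_3^{1/4}$. When $\kappa_3=1$, the hard instance has only two dual variables.
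- For sufficiently small $\epsilon$, the upper bounds carry over to the generalized smoothness of the ANCGDA paper. Their leading terms do not involve the gradient-dependent part of the smoothness constants.

## 2 Related Work

**Nonconvex minimax optimization.** Table 1 collects the closest bounds. Working with the Moreau envelope to improve the power of $\kappa$ is the approach of Q. Zhou et al. (2026). Our Lemma 4.6 is a directional version of this idea. Wang et al. (2024) state their gradient bound using the Hessian Lipschitz constant of $\Phi$, and the table substitutes its worst-case value $O(\kappa^3\rho)$.

The exponent $7/8$ in our gradient bound comes from combining the envelope with standard acceleration. What we add is the replacement of $\kappa$ by $\kappa_2$.

Table 1: Factor by which the cost exceeds that of minimization with the same oracle, ignoring logarithms and start-up. Our rows require the accuracy conditions of Section 4.3.

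| Reference | Oracle | Factor | Matching lower bound |
|---|---|---|---|
| Luo et al. (2022) | Hessian | $\kappa^{3/2}$ | |
| Q. Zhou et al. (2026), F. Zhang et al. (2026) | Hessian | $\kappa^{3/4}$ | given $\kappa$ |
| **This work** | Hessian | $\kappa_2^{3/4}$ | deterministic, given $\kappa,\kappa_2$ |
| **This work** | Hessian | $\kappa^{1/2}\kappa_3^{1/4}$ | deterministic, given $\kappa,\kappa_3$ |
| Yang et al. (2023) | gradient | $\kappa^{7/4}$ | |
| Wang et al. (2024), first-order points | gradient | $\kappa^{5/4}$ | |
| **This work** | gradient | $\kappa_2^{7/8}$ | for $d=1$ |

**Stationary points in low dimension.** Trapping a stationary point in a shrinking box was developed by Vavasis (1993), Bubeck & Mikulincer (2020) and Hollender & Zampetakis (2023). H. Zhou et al. (2026) study it under higher-order smoothness. We trap only one or two coordinates of a high-dimensional problem. The other coordinates are handled by the alternative between negative curvature and convexity of Carmon et al. (2018). Our successive quadratic penalties follow the idea of Borwein & Preiss (1987).

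**Lower bounds.** For minimization, the rates $\epsilon^{-3/2}$ and $\epsilon^{-7/4}$ are optimal (Carmon et al., 2020; D. Zhou, 2026; H. Zhang et al., 2026). Our construction combines a planar hidden path, in the spirit of Vavasis (1993), with the chain and resisting rotation of Carmon et al. (2020). Its cumulative gates resemble those of Arjevani et al. (2023).

## 3 Preliminaries

Norms are Euclidean or spectral, and $n\ge2$. A first-order call returns $f$ and $\nabla f$ at one point. A second-order call also returns $\nabla^2f$. Only calls are counted. We write $y^*(x)$ for the maximizer in (1).

**Definition 3.1** *A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|\le\epsilon$. It is $(\epsilon,\gamma)$-second-order stationary if in addition $\nabla^2\Phi(x)\succeq-\gamma I$.*

The next condition is implied by Definitions 3.3 and 3.4 of the ANCGDA paper.

**Definition 3.2** *A $C^2$ function $f$ is generalized smooth if there are $l_0,l_1,\rho_0,\rho_1,R>0$ such that, whenever $\|u-u'\|\le R$,*

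$$\|\nabla_bf(u)-\nabla_bf(u')\|\le(l_0+l_1\|\nabla_bf(u)\|)\|u-u'\|\quad\text{for }b\in\{x,y\},$$

$$\|\nabla^2f(u)-\nabla^2f(u')\|\le(\rho_0+\rho_1\|\nabla f(u)\|)\|u-u'\|.$$

When $\|\nabla^2f\|\le\ell$, define the Moreau envelope

$$\Psi(w)=\min_x\max_y\ \{f(x,y)+\ell\|x-w\|^2\}.\tag{2}$$

Let $u(w)=(x(w),y(w))$ be the unique saddle point in (2). Let $J(w)$ be the Jacobian of $u$, with dual block $J_y(w)$. Put $C(w)=-\nabla^2_{yy}f(u(w))$.

## 4 Theoretical Analysis

### 4.1 Main Challenges

Cubic Newton takes steps of length about $r=\sqrt{\epsilon/\rho}$. During such a step, $y(w)$ can move by $\sqrt\kappa\,r$, which invalidates the Taylor model of $f$. Shortening every step to compensate produces the factor $\kappa^{3/4}$.

If there are only $k$ ill-conditioned dual directions, then locally only $k$ primal directions cause this fast motion. A grid over them costs $\kappa^{k/2}$, and trapping should save one dimension. However, trapping requires increasingly precise comparisons between minima over all remaining coordinates. Those minimization problems need not be convex. We show that the nonconvex ones can be skipped.

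For the lower bound, the same two dual variables must pose a new hard problem in each of many stages. No stationary point may appear between stages.

### 4.2 Algorithm Design

Let $\mu_j=\ell/\kappa_j$ be a lower bound on the $j$-th smallest eigenvalue of $-\nabla^2_{yy}f$. Fix $k\in\{1,2\}$ and set

$$\sigma=\sqrt{\kappa/\kappa_{k+1}},\quad \hat\rho=\kappa_{k+1}^{3/2}\rho,\quad\bar\rho=8000\hat\rho,\quad r=10^{-6}\sqrt{\epsilon/\hat\rho},\quad\Gamma=\frac{2\ell}{\bar\rho r}.\tag{3}$$

At a center $w_0$, choose subspaces $S\subset\mathbb R^d$ and $E\subset\mathbb R^n$, with $\dim S\le k=\dim E$, such that

$$\eta^\top C(w_0)\eta\ge\tfrac14\mu_{k+1}\|\eta\|^2\quad(\eta\perp S),\qquad\|\Pi_SJ_y(w_0)a\|\le\|a\|\quad(a\perp E).\tag{4}$$

Here $\Pi_S$ is the orthogonal projection. Let $O$ be an orthogonal matrix whose first $k$ columns span $E$, and let $D=\mathrm{diag}(\sigma^{-1}I_k,I_{n-k})$. For $v=(t,z)\in\mathbb R^k\times\mathbb R^{n-k}$, define

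$$g(v)=\frac{\Psi(w_0+rODv)-\Psi(w_0)}{\bar\rho r^3}\quad\text{on}\quad\Omega=\{\|t\|_\infty\le\sigma+1,\ \|z\|\le2\}.\tag{5}$$

Let $Z$ be the closed unit ball of $\mathbb R^{n-k}$. The routine $\mathrm{Test}(v,\theta)$ either returns a unit vector $e$ with $e^\top\nabla^2g(v)e\le\theta+1$, or certifies $\nabla^2g(v)\succeq(\theta-1)I$.

**Algorithm 1: Envelope Trapping**

1. Set $w_0=x_0$ and approximate $u(w_0)$. This is the *start-up*.
2. Choose $S,E$ as in (4), and run Algorithm 2 on $g$ to obtain $v$.
3. Set $w_0\leftarrow w_0+rODv$. If Algorithm 2 reported *descent*, go to step 2. Otherwise return an accurate approximation of $x(w_0)$.

**Algorithm 2: Trap**

1. Set $G_0=g+\frac{25}2\|Dv\|^2$, $Q_0=[-\sigma,\sigma]^k$, $v_0=0$, $K=\lceil\log_2(500\sigma^3\Gamma^2)\rceil$ and $\delta_0=1/(100\sigma^2\Gamma)$.
2. For $j=1,\dots,K$, put $h_j=2^{-j}\sigma$ and $\eta_j=4^{-j}/(4K)$, and do the following.
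   - Let $\Sigma_j$ be the set of $t\in Q_{j-1}$ with a coordinate in $h_j\mathbb Z$. Divide it into pieces $I$ with midpoints $t_I$. The pieces are points if $k=1$, and segments of length at most $\sqrt{\eta_j}/5$ if $k=2$.
   - For each $I$, call $\mathrm{Test}((t_I,0),-20)$. If no vector is returned, minimize $G_{j-1}+\frac{25}2\|t-t_I\|^2$ over $I\times Z$ to accuracy $\eta_j/8$. The result is a *candidate*.
   - Estimate $G_{j-1}$ within $\eta_j/8$ at the candidates and at $v_{j-1}$. Let $v_j=(t_j,z_j)$ be the best candidate if its estimate beats that of $v_{j-1}$ by more than $\eta_j/4$. Otherwise let $v_j=v_{j-1}$.
   - Set $G_j=G_{j-1}+\|t-t_j\|^2/(2\sigma^2K)$. Take a block of $3^k$ cells of the grid $h_j\mathbb Z^k$ whose central cell contains $t_j$, and let $Q_j$ be its intersection with $Q_{j-1}$.
3. Call $\mathrm{Test}(v_K,-10)$. If it returns $e$, estimate $g(v_K\pm e)$ within $1$, return the better point and report *descent*.
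4. Otherwise minimize $G_K(t_K,\cdot)$ over $Z$ to accuracy $\delta_0^2$ and return the result $\hat v=(t_K,\hat z)$. Report *descent* if $\|D\hat v\|\ge1/2$, and *stationary* if not.

### 4.3 Main Results

**Assumption 4.1** *The function $f$ is $C^2$ and satisfies the following.*

1. *$\|\nabla^2f\|\le\ell$, and $\nabla^2f$ is $\rho$-Lipschitz.*
2. *There are $0<\mu_1\le\mu_2\le\mu_3\le\ell$ such that, for $j\le\min\{3,d\}$, the $j$-th smallest eigenvalue of $-\nabla^2_{yy}f$ is everywhere at least $\mu_j$. For $j>d$ we put $\mu_j=\ell$.*
3. *$\Phi(x_0)-\inf\Phi\le\Delta$, where $(x_0,y_0)$ is the initial point.*

Write $\kappa_j=\ell/\mu_j$, $\mu=\mu_1$, $\kappa=\kappa_1$ and

$$N_\epsilon=\sqrt\rho\,\Delta\,\epsilon^{-3/2}.$$

The notation $\tilde O$ hides polylogarithmic factors in $\kappa$, $\ell^2/(\rho\epsilon)$, $N_\epsilon$ and $2+\|\nabla f(x_0,y_0)\|/\epsilon$. For randomized algorithms it also hides such factors in $n$, $d$ and the inverse failure probability.

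**Theorem 4.2** *Under Assumption 4.1, let*

$$0<\epsilon\le\min\{\ell^2/(\kappa^3\rho),\ (\rho\Delta^2)^{1/3}\}.\tag{6}$$

*Algorithm 1 has a deterministic implementation that returns an $(\epsilon,(\kappa_{k+1}^{3/2}\rho\epsilon)^{1/2})$-second-order stationary point. Its start-up takes $\tilde O(\sqrt\kappa)$ first-order calls, or $\tilde O(1)$ if $d=1$. After that, the number of second-order calls is*

$$\tilde O\big(\kappa_2^{3/4}N_\epsilon\big)\ \text{ for }k=1,\qquad\tilde O\big(\kappa^{1/2}\kappa_3^{1/4}N_\epsilon\big)\ \text{ for }k=2.$$

The customary curvature tolerance for (1) has order $\sqrt{\kappa^3\rho\epsilon}$, and ours is at least as strict. Since $\nabla^2\Phi\succeq-\ell I$ always holds, the tolerance $\sqrt{\kappa^3\rho\epsilon}$ imposes no condition when the first restriction in (6) fails.

**Theorem 4.3** *Under Assumption 4.1 and (6), Algorithm 1 with $k=1$ has a randomized implementation with the same guarantee, with probability at least $1-\delta$. After the same start-up, it uses*

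$$\tilde O\big(\kappa_2^{7/8}\,\ell^{1/2}\rho^{1/4}\Delta\,\epsilon^{-7/4}\big)$$

*first-order calls.*

For $d=1$ we have $\kappa_2=1$. The bound then matches, up to logarithms, the high-accuracy lower bound for minimization (D. Zhou, 2026; H. Zhang et al., 2026).

**Theorem 4.4** *There is an absolute constant $c>0$ with the following property. Let $\kappa=\kappa_2\ge\kappa_3\ge1$ and*

$$\epsilon\le c\min\{\ell^2/(\kappa^2\rho),\ (\rho\Delta^2)^{1/3}\}.$$

*For every deterministic algorithm there is an instance of Assumption 4.1, in dimensions depending on these parameters, on which finding an $\epsilon$-stationary point takes at least*

$$c\,\kappa^{1/2}\kappa_3^{1/4}N_\epsilon$$

*second-order calls. One can take $d=2$ if $\kappa_3=1$, and $d=1$ if $\kappa=1$.*

An instance remains admissible when the bounds $\kappa_j$ are increased. Thus Theorem 4.4 with three equal condition numbers also shows that $\kappa_2^{3/4}$ is optimal. Under the accuracy conditions of both theorems, and apart from start-up, the deterministic second-order complexity over all primal dimensions is as follows.

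| Class | Complexity |
|---|---|
| $d=1$ | $\tilde\Theta(N_\epsilon)$ |
| $d=2$, given $\kappa$ | $\tilde\Theta(\kappa^{1/2}N_\epsilon)$ |
| unrestricted $d$, given $\kappa$ and $\kappa_2$ | $\tilde\Theta(\kappa_2^{3/4}N_\epsilon)$ |
| unrestricted $d$, given $\kappa$ and $\kappa_3$ | $\tilde\Theta(\kappa^{1/2}\kappa_3^{1/4}N_\epsilon)$ |

**Corollary 4.5** *Replace item 1 of Assumption 4.1 by Definition 3.2, and put $\ell=l_0$ and $\rho=\rho_0$. For all sufficiently small $\epsilon$, a modification of Algorithm 1 attains the bounds of Theorems 4.2 and 4.3, up to an additive number of calls independent of $\epsilon$. The curvature tolerance changes by an absolute factor.*

### 4.4 Proof Sketch

The results rest on four lemmas, all proved in the appendices.

#### 4.4.1 Directional Smoothness of the Envelope

**Lemma 4.6** *Under Assumption 4.1, (4) and (6), the function $g$ satisfies $\|\nabla^2g\|\le\Gamma$ and has a $1$-Lipschitz Hessian on $\Omega$.*

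#### 4.4.2 Descent or Stationarity

**Lemma 4.7** *In the setting of Lemma 4.6, Algorithm 2 makes $O(K(\sigma\sqrt K)^{k-1})$ tests and convex minimizations. If it reports descent, its output satisfies $g(v)\le-1$. Otherwise*

$$\|D^{-1}\nabla g(v)\|\le30,\qquad\nabla^2g(v)\succeq-30D^2.$$

Hence there are $O(\kappa_{k+1}^{3/4}N_\epsilon)$ rounds, each with $\tilde O(\sigma^{k-1})$ subproblems.

#### 4.4.3 A Chain of Planar Landscapes

**Lemma 4.8** *There are absolute constants $\sigma_0\ge500$ and $C_0$ such that the following holds for each $\sigma\ge\sigma_0$. There are a smooth $\Lambda:\mathbb R^2\to[0,\infty)$ with $\Lambda(0)\le1$ and a family of smooth functions $L:\mathbb R^2\to\mathbb R$ with these properties.*

1. *$|L-\Lambda|\le C_0$, and the derivatives of $L$ and $\Lambda$ of orders one to three are bounded by $C_0$.*
2. *$\|\nabla L\|\ge1/(10\sigma)$ wherever $L>-1$.*
3. *An adversary can answer $\lfloor\sigma/500\rfloor$ adaptive second-order queries consistently with some member $L$, so that $L>-1/2$ at every query.*

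**Lemma 4.9** *From any members $L_1,\dots,L_T$ of this family one can build a smooth function $F(t,z)$ on $\mathbb R^2\times\mathbb R^T$ with the following properties, where $C_F\ge1$ is absolute.*

1. *Its second and third derivatives and $\|\nabla F(0)\|$ are bounded by $C_F$, and $F(0)-\inf F\le C_FT$.*
2. *If $z_T<1$, then $\|\nabla_zF\|\ge1$ or $\|\nabla_tF\|\ge1/(10\sigma)$.*
3. *Near a point with $z_i=\dots=z_T=0$ and $L_i(t)>-1/2$, the value of $F$ is a fixed function of $t$, $z_1,\dots,z_{i-1}$ and $L_1(t),\dots,L_i(t)$.*

Each stage therefore costs $\Omega(\sigma)$ queries and lowers $F$ by only $O(1)$.

## 5 Conclusion

At high accuracy, the smallest dual eigenvalue alone does not determine the cost of escaping saddle points. After start-up, one small eigenvalue contributes only logarithms. Two contribute a factor $\sqrt\kappa$ to the deterministic Hessian complexity.

Several cases remain open. For fixed $d\ge3$ we only know that the deterministic exponent lies in $[1/2,3/4]$. We have not proved the two-variable lower bound for randomized algorithms, or the upper bounds outside the range (6).

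## References

Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018.

Anonymous. Finding second-order stationary points for generalized-smooth nonconvex minimax optimization via gradient-based algorithm. Manuscript under double-blind review, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

J. Borwein and D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Transactions of the AMS*, 1987.

S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM Journal on Optimization*, 2018.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

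O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

L. Luo, Y. Li, and C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. *NeurIPS*, 2022.

S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

N. Wang, J. Zhang, and S. Zhang. Efficient first order method for saddle point problems with higher order smoothness. *SIAM Journal on Optimization*, 2024.

H. Yang, L. Luo, C. J. Li, M. Jordan, and M. Fazel. Accelerating inexact hypergradient descent for bilevel optimization. *OPT Workshop*, 2023.

F. Zhang, H. Zhang, W. Wu, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching full-Hessian oracle complexity for nonconvex–strongly-concave minimax optimization. arXiv:2610.16771, 2026.

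H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

H. Zhou, M. Sugiyama, and T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

Q. Zhou, L. Chen, L. Luo, and C. Liu. Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2610.20345, 2026.

## A Technical Lemmas

An error is *polynomially small* if it is bounded by a suitable inverse polynomial in the relevant dimensionless parameters.

**Lemma A.1** (Devolder et al., 2014, with restarts) *Let a function be $m$-strongly convex with $L$-Lipschitz gradient on a compact convex set, in some Euclidean norm. The restarted fast gradient method queries only points of the set. It reaches accuracy $\eta$ with $O(\sqrt{L/m}\log(2+L\,\mathrm{diam}^2/\eta))$ gradients, which may have polynomially small errors.*

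The next lemma is the Chebyshev curvature search of Allen-Zhu & Li (2018). We include the stability estimate that we need.

**Lemma A.2** *Let $H$ be symmetric of order $N$, with $\|H\|\le L$, $|\theta|\le L$ and $0<\gamma\le L$. Using $O(\sqrt{L/\gamma}\log(2NL/(\gamma p)))$ products with polynomially small relative error, one can either return a unit $e$ with $e^\top He\le\theta+\gamma$ or assert $H\succeq(\theta-\gamma)I$. The answer is correct with probability at least $1-p$.*

*Proof.* Put $M=I-(H-\theta I)/L$, so that $M\succeq-I$. Approximate $T_m(M)a_0$ by the three-term recurrence, where $T_m$ is the Chebyshev polynomial and $a_0$ is a random unit vector. Estimate the Rayleigh quotient of the result within $\gamma/4$. Return the normalized result if the estimate is at most $\theta+\gamma/2$. A returned vector is then always valid.

Suppose $\lambda_{\min}(H)<\theta-\gamma$. The top eigenvalue of $M$ is $(\zeta+\zeta^{-1})/2$ for some $\zeta\ge1+\sqrt{\gamma/L}$. With probability $1-p$, the corresponding component of $a_0$ has size $\Omega(p/\sqrt N)$. Then $\|T_m(M)a_0\|=\Omega(p\zeta^m/\sqrt N)$, while its component on eigenvalues of $H$ above $\theta$ has norm at most $1$. For the stated $m$, its Rayleigh quotient is at most $\theta+\gamma/8$.

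Errors in the recurrence propagate through the second-kind polynomials, which satisfy $\|U_j(M)\|\le(j+1)\zeta^j$. Suppose each step has relative error $\nu\le1/(2m^2)$. By induction, the $j$-th computed vector has norm at most $2\zeta^j$ and error at most $2\nu j^2\zeta^j$. For polynomially small $\nu$, the computed Rayleigh quotient is at most $\theta+\gamma/4$, so a vector is returned. ∎

### A.1 Proof of Lemma 4.6

Let $\iota$ be the embedding $a\mapsto(a,0)$. The Hessian of the function in (2) is

$$A=\nabla^2f+2\ell\iota\iota^\top=\begin{pmatrix}P&B\\B^\top&-C\end{pmatrix},\qquad\ell I\preceq P\preceq3\ell I,\quad C\succeq\mu I.$$

It satisfies

$$\langle A(\xi,\eta),(\xi,-\eta)\rangle=\xi^\top P\xi+\eta^\top C\eta,\tag{7}$$

so $\|A^{-1}\|\le1/\mu$ everywhere. Write $A(w)$ for its value at $u(w)$. The implicit function theorem gives $J=2\ell A^{-1}\iota$ and

$$\nabla\Psi(w)=2\ell(w-x(w))=\nabla\Phi(x(w)),$$

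$$\nabla^2\Psi(w)=2\ell I-4\ell^2\iota^\top A(w)^{-1}\iota=2\ell I-4\ell^2\big(\nabla^2\Phi(x(w))+2\ell I\big)^{-1}.\tag{8}$$

Since $\nabla^2\Phi\succeq-\ell I$, we get $\|\nabla^2\Psi\|\le2\ell$. This proves $\|\nabla^2g\|\le\Gamma$.

For $(\xi,\eta)=Ja$, identity (7) gives $\ell\|\xi\|^2+\eta^\top C\eta\le2\ell\|\xi\|\|a\|$. Hence

$$\|\xi\|\le2\|a\|,\qquad\eta^\top C\eta\le\ell\|a\|^2,\qquad\|J\|\le3\sqrt\kappa.\tag{9}$$

Now take $w=w_0$ and $a\perp E$, and split $\eta=\eta_S+\eta_\perp$ along $S$ and its complement. By (4), $\|\eta_S\|\le\|a\|$ and

$$\tfrac14\mu_{k+1}\|\eta_\perp\|^2\le2\eta^\top C\eta+2\eta_S^\top C\eta_S\le4\ell\|a\|^2.$$

So $\|J(w_0)a\|\le7\sqrt{\kappa_{k+1}}\|a\|$. Combining this with (9) on $E$ gives $\|J(w_0)OD\|\le10\sqrt{\kappa_{k+1}}$.

For $v\in\Omega$, the point $w=w_0+rODv$ satisfies $\|w-w_0\|\le4r$. By (6) and (9),

$$\|u(w)-u(w_0)\|\le12\sqrt\kappa\,r\le12\cdot10^{-6}\mu/\rho.\tag{10}$$

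Since $J(w)-J(w_0)=A(w)^{-1}(A(w_0)-A(w))J(w_0)$, we obtain $\|J(w)OD\|\le20\sqrt{\kappa_{k+1}}$ throughout $\Omega$.

Finally, (8) and the resolvent identity give

$$\nabla^2\Psi(w)-\nabla^2\Psi(w')=J(w')^\top\big(A(w)-A(w')\big)J(w).$$

Here $\|A(w)-A(w')\|\le\rho\|u(w)-u(w')\|\le20\rho r\sqrt{\kappa_{k+1}}\|v-v'\|$. Thus $\nabla^2g$ has Lipschitz constant at most $20^3\rho\kappa_{k+1}^{3/2}/\bar\rho=1$. ∎

## B Proof of Lemma 4.7

**Counting.** The sides of $Q_{j-1}$ have length at most $6h_j$. So $\Sigma_j$ consists of at most $7$ points if $k=1$, and at most $14$ segments of length at most $6h_j$ if $k=2$. Since $h_j/\sqrt{\eta_j}=2\sigma\sqrt K$, the stated count follows.

**The subproblems.** Call $v$ *good* if $\lambda_{\min}(\nabla^2g(v))>-17$. Every point of $I\times Z$ is within distance $2$ of $(t_I,0)$. If the test returns a vector, then $I\times Z$ contains no good point.

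Otherwise, the function minimized on $I\times Z$ has Hessian $H_I$ at $(t_I,0)$ with all eigenvalues at least $4$. On the whole cell its Hessian lies between

$$\tfrac12H_I\quad\text{and}\quad\tfrac32H_I.\tag{11}$$

The added term $\frac{25}2\|t-t_I\|^2$ is at most $\eta_j/8$. Adding the errors of minimization, estimation and selection gives

$$G_{j-1}(v_j)\le G_{j-1}(v_{j-1}),\qquad G_{j-1}(v_j)\le G_{j-1}(v)+\eta_j\ \text{ for all good }v\in\Sigma_j\times Z.\tag{12}$$

**The invariant.** We claim that $v_j\in Q_j\times Z$, that $G_j(v_j)\le0$, and that

$$G_j(v)>G_j(v_j)\quad\text{for all good }v\in(\partial Q_j\setminus\partial Q_0)\times Z.\tag{13}$$

This holds for $j=0$. For the inductive step, $G_j\ge G_{j-1}$ with equality at $v_j$. The first inequality in (12) therefore preserves $G_j(v_j)\le0$, and it preserves (13) on the boundary inherited from $Q_{j-1}$.

A new boundary point has $t\in\Sigma_j$ and $\|t-t_j\|\ge h_j$. The new penalty there is at least $2\eta_j$. The second inequality in (12) then gives (13).

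**Step 3.** Suppose the test returns $e$. We have $g(v_K)\le G_K(v_K)\le0$, so Taylor's theorem gives

$$\min_\pm g(v_K\pm e)\le-\tfrac92+\tfrac16.$$

Both points lie in $\Omega$, and the selected one has $g\le-1$.

**Step 4.** Otherwise $\nabla^2g(v_K)\succeq-11I$. All of $Q_K\times Z$ is within distance $3$ of $v_K$, so $\nabla^2g\succeq-14I$ there. All these points are good, and $G_K(t,\cdot)$ is $11$-strongly convex on $Z$ for $t\in Q_K$. Its minimizer is $(\Gamma/11)$-Lipschitz in $t$.

Let $v^*$ minimize $G_K$ over $Q_K\times Z$. Since $\mathrm{diam}\,Q_K\le5h_K\le\delta_0/\Gamma$, we have $\|\hat v-v^*\|\le3\delta_0$.

If $\|D\hat v\|\ge1/2$, then $g(\hat v)\le G_K(\hat v)-25/8\le\delta_0^2-25/8\le-1$.

If not, then $\|Dv^*\|\le0.53$. So $v^*$ avoids both $\partial Q_0\times Z$ and $Q_0\times\partial Z$. By (13) it avoids the rest of the boundary too. Hence $\nabla G_K(v^*)=0$ and $\nabla^2G_K(v^*)\succeq0$. Subtracting the penalties gives

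$$\|D^{-1}\nabla g(v^*)\|\le25\cdot0.53+2\sqrt2\le17,\qquad\nabla^2g(v^*)\succeq-26D^2.$$

Moving from $v^*$ to $\hat v$ changes $D^{-1}\nabla g$ by at most $3\sigma\Gamma\delta_0\le1$. It changes $\nabla^2g$ by at most $3\delta_0\le\sigma^{-2}$ in norm. This proves the lemma. ∎

## C Proof of Theorems 4.2 and 4.3

### C.1 Correctness and Number of Rounds

We have $\Psi(x_0)-\inf\Psi\le\Delta$, and each descent lowers $\Psi$ by at least $\bar\rho r^3$. So there are $O(\kappa_{k+1}^{3/4}N_\epsilon)$ rounds.

At the final point $w$, Lemma 4.7 gives

$$\|\nabla\Psi(w)\|\le30\bar\rho r^2\le\epsilon/2,\qquad\nabla^2\Psi(w)\succeq-30\bar\rho rI\succeq-\tfrac12\sqrt{\hat\rho\epsilon}\,I.$$

By (8), a negative eigenvalue $\lambda$ of $\nabla^2\Phi(x(w))$ corresponds to the eigenvalue $2\ell\lambda/(\lambda+2\ell)\le\lambda$ of $\nabla^2\Psi(w)$. Both bounds therefore hold for $\Phi$ at $x(w)$.

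The gradient and Hessian of $\Phi$ have Lipschitz constants $O(\kappa\ell)$ and $O(\kappa^3\rho)$ (Luo et al., 2022). Hence it suffices to compute $x(w)$ with polynomially small error.

### C.2 Start-up

Define $\phi_w(y)=\min_x\{f(x,y)+\ell\|x-w\|^2\}$. The inner problem has condition number at most $3$, and its minimizer is $1$-Lipschitz in $y$. Gradient descent computes $\phi_w$ and $\nabla\phi_w$ with polynomially small error in $\tilde O(1)$ calls. Moreover,

$$\mu I\preceq C\preceq-\nabla^2\phi_w=C+B^\top P^{-1}B\preceq2\ell I.\tag{14}$$

By (7), $u(x_0)$ is within $\|\nabla f(x_0,y_0)\|/\mu$ of $(x_0,y_0)$. Lemma A.1, applied to $-\phi_{x_0}$, approximates $u(x_0)$ in $\tilde O(\sqrt\kappa)$ calls.

If $d=1$, use trisection search instead. By concavity, value errors of size $\nu$ lose at most $2\nu$ per trisection. Thus $\tilde O(1)$ calls suffice.

### C.3 Second-Order Oracle

For Newton's method on the saddle equations of (2), one step turns an error $e$ into an error at most $\rho e^2/(2\mu)$. By (10), it converges from the stored approximation of $u(w_0)$ for every $w$ used in the round. So $\tilde O(1)$ calls give $u(w)$, $J(w)$, and the value, gradient and Hessian of $\Psi$, all with polynomially small error.

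To obtain (4), let $S$ be spanned by the lowest $\min\{k,d\}$ eigenvectors of the computed $C(w_0)$. Let $E$ contain the range of the computed $J_y(w_0)^\top\Pi_S$.

A test needs one approximate Hessian of $g$. By (11), each convex subproblem in step 2 of Algorithm 2 has bounded condition number in the norm of its computed central Hessian. The same holds in step 4. Lemma A.1 solves each one in $\tilde O(1)$ calls.

The total is $\tilde O(\sigma^{k-1}\kappa_{k+1}^{3/4}N_\epsilon)$. Substituting $\sigma$ proves Theorem 4.2. ∎

### C.4 First-Order Oracle

Let $k=1$, and let $\bar u=(\bar x,\bar y)$ be the stored approximation of $u(w_0)$. We replace Hessian-vector products by gradient differences with polynomially small steps. Their errors are polynomially small because the Hessians are Lipschitz.

**Finding $S$.** If $d=1$, take $q=1$. Otherwise apply Lemma A.2 to $\bar C=-\nabla^2_{yy}f(\bar u)$ with $\theta=3\mu_2/8$ and $\gamma=\mu_2/16$. This costs $\tilde O(\sqrt{\kappa_2})$ calls.

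If the routine asserts $\bar C\succeq\frac5{16}\mu_2I$, take any unit vector $q$. If it returns $q$, then $q^\top\bar Cq\le\frac7{16}\mu_2$. So $q$ has squared overlap at least $9/16$ with the lowest eigenvector, and the quadratic form of $\bar C$ is at least $\frac9{16}\mu_2$ on unit vectors of $q^\perp$.

In either case, $-\nabla^2_{yy}f$ is at least $\mu_2/4$ on $q^\perp$ at every point within $\mu/(16\rho)$ of $\bar u$. Take $S=\mathrm{span}(q)$.

**Evaluating $u(w)$.** Put $R_1=\mu/(100\rho)$. By (10), $y(w)$ lies in the cylinder

$$\{\bar y+\tau q+\eta:\ |\tau|\le R_1,\ \eta\perp q,\ \|\eta\|\le R_1\}.$$

Each $y$ in this cylinder, paired with its inner minimizer, is within $\mu/(16\rho)$ of $\bar u$. By (14), maximizing $\phi_w$ over $\eta$ for fixed $\tau$ has condition number at most $8\kappa_2$. We use Lemma A.1 for $\eta$ and trisection for $\tau$. Strong concavity converts the value error into a distance error. Thus $u(w)$, $\Psi(w)$ and $\nabla\Psi(w)$ cost $\tilde O(\sqrt{\kappa_2})$ calls.

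**Finding $E$.** Since $A$ is symmetric, $J_y^\top q=2\ell\,\iota^\top A^{-1}(0,q)$. The vector $A^{-1}(0,q)$ is the derivative at $s=0$ of the saddle point of (2) with $f$ replaced by $f-s\langle q,y\rangle$. One more solve, with polynomially small $s$, therefore gives $J_y(w_0)^\top q$ within error $1$. Let $E$ be a line containing this estimate. Then (4) holds.

**Total.** By Lemmas A.1 and A.2, each test or convex subproblem takes $\tilde O(\sqrt\Gamma)$ gradients of $g$, and $\sqrt\Gamma=O(\ell^{1/2}(\hat\rho\epsilon)^{-1/4})$. The number of calls is

$$\tilde O\big(\sqrt{\hat\rho}\,\Delta\epsilon^{-3/2}\cdot\ell^{1/2}(\hat\rho\epsilon)^{-1/4}\cdot\sqrt{\kappa_2}\big)=\tilde O\big(\kappa_2^{7/8}\ell^{1/2}\rho^{1/4}\Delta\epsilon^{-7/4}\big).$$

A union bound over the uses of Lemma A.2 proves Theorem 4.3. ∎

## D Proof of Corollary 4.5

In this proof, *fixed* means independent of $\epsilon$. Choose a small fixed radius $R_0$, and then a sufficiently small fixed threshold $b_0$. At the current point $x$ we take one of two kinds of step.

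**Large gradient: $\|\nabla\Phi(x)\|\ge b_0$.** At a best response, $\nabla_yf=0$, so $\|\nabla^2_{yx}f\|\le l_0$. Hence $y^*$ is $\kappa$-Lipschitz and

$$\|\nabla^2\Phi\|\le(1+\kappa)l_0+l_1\|\nabla\Phi\|.$$

A normalized gradient step of small fixed length therefore lowers $\Phi$ by a fixed amount, even with relative gradient error $1/10$.

Near the best response, $\|\nabla_xf(x,y)-\nabla\Phi(x)\|\le(l_0+l_1\|\nabla\Phi(x)\|)\|y-y^*(x)\|$. So it is enough to know $y^*(x)$ to fixed accuracy. The same accuracy lets us select a valid case among the two considered here. Gradient ascent with a small fixed step provides this accuracy at fixed cost, both initially and after each such step. Since $\Phi$ is bounded below, all large-gradient steps together have fixed cost.

**Small gradient: $\|\nabla\Phi(x)\|\le2b_0$.** Put $u_0=(x,y^*(x))$. For small $R_0$ and $b_0$, Definition 3.2 gives $\|\nabla^2f\|\le4l_0$ and a $2\rho_0$-Lipschitz Hessian on the ball $B(u_0,2R_0)$.

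Multiply the second-order Taylor remainder of $f$ at $u_0$ by a smooth radial cutoff that equals $1$ on $B(u_0,R_0)$ and vanishes outside $B(u_0,2R_0)$. Add the Taylor polynomial back and call the result $\tilde f$. Its Hessian is globally $O(\rho_0)$-Lipschitz and stays within $O(\rho_0R_0)\le\mu/2$ of $\nabla^2f(u_0)$. Thus $\tilde f$ satisfies items 1 and 2 of Assumption 4.1, with constants changed by absolute factors.

Run one round of Algorithm 1 on $\tilde f$ with $w_0=x$, reducing $R_1$ to at most $R_0/100$. By (7), $\|u(w_0)-u_0\|\le4b_0/\mu$. For small $b_0$ and $\epsilon$, this distance and the displacement in (10) are much smaller than $R_1$. So no new start-up is needed, and every query lies in $B(u_0,R_0)$, where $\tilde f=f$.

The best responses involved also lie in this ball, so the two primal functions agree near the points used. A stationary report therefore gives the required point. A descent to $w'$ gives

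$$\Phi(x(w'))\le\tilde\Psi(w')\le\tilde\Psi(x)-\bar\rho r^3\le\Phi(x)-\bar\rho r^3.$$

We move to an approximation of $x(w')$ that keeps half of this decrease. Its best response is already approximated by $y(w')$. The number and cost of these rounds are as in Appendix C. ∎

## E Proof of Theorem 4.4

### E.1 Proof of Lemma 4.8

Write $t=(\tau,\xi)$ and $\langle a\rangle=\sqrt{1+a^2}$. We use the following ingredients.

- $\beta:\mathbb R\to[0,1]$ is smooth and even. It equals $1$ on $[0,\frac12]$, has $\beta'<0$ on $(\frac12,1)$, and vanishes on $[1,\infty)$.
- $\tau_0\ge1$ is an absolute constant with $8\tau_0|\beta'|\ge1$ wherever $\beta\in[\frac1{32},\frac12]$. We set $\sigma_0=\max\{500,40(\tau_0+3)\}$.
- $\alpha$ is smooth and vanishes for $\tau\le-2$. It has $0\le\alpha'\le8$, with $\alpha'=8$ on $[-1,\sigma]$ and $\alpha'=0$ on $[\sigma+1,\infty)$. Its next two derivatives are bounded by absolute constants.
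- A *path* $P$ is a continuous piecewise linear function that vanishes for $\tau\le\tau_0+1$ and has slopes $\pm1$ afterwards. We let $\gamma$ be its convolution with a fixed mollifier supported in $[-1,1]$.

Then $|\gamma-P|\le1$, $|\gamma'|\le1$, and $\gamma=0$ for $\tau\le\tau_0$. Define

$$\Lambda(t)=\frac{\langle\tau\rangle+\langle\xi\rangle/4}{\sigma},\qquad L(t)=\Lambda(t)-\frac{\alpha(\tau)}\sigma\,\beta(\xi-\gamma(\tau)).$$

Item 1 is immediate.

**Item 2.** We have

$$\sigma\partial_\xi L=\frac{\xi}{4\langle\xi\rangle}-\alpha\beta',\qquad\sigma(\partial_\tau+\gamma'\partial_\xi)L=\frac\tau{\langle\tau\rangle}+\frac{\gamma'\xi}{4\langle\xi\rangle}-\alpha'\beta.\tag{15}$$

First let $\tau\le\tau_0$. If $|\xi|\ge1/2$, the two terms in the first expression do not oppose each other, so its size is at least $1/10$. If $|\xi|<1/2$, then $\beta=1$ and the second expression is at most $-1/\sqrt2$.

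Now let $\tau\ge\tau_0$.

- If $\beta\in[\frac1{32},\frac12]$, the first expression has size at least $3/4$, because $\alpha\ge8\tau_0$.
- If $\beta\le\frac1{32}$ or $\tau\ge\sigma+1$, the second expression is at least $1/5$.
- If $\beta\ge\frac12$ and $\tau\le\sigma$, the second expression is at most $-1$.
- If $\beta\ge\frac12$ and $\tau\in[\sigma,\sigma+1]$, then $\Lambda\le2$ and $L\le2-4<-1$.

Since $\|(1,\gamma')\|\le\sqrt2$, item 2 follows.

**Item 3.** Call a line of slope $\pm1$ *clear* of a point if their vertical distance is at least $7$. The adversary keeps the path committed up to a *tip*, initially $(\tau_0+1,0)$. It maintains that both lines through the tip are clear of all earlier queries.

On a new query, it advances the tip with slope $+1$ to the first point whose line of slope $-1$ is clear of all queries, including the new one. It then advances with slope $-1$ to the first point whose other line is also clear of all queries. Every later segment thus lies on a line clear of the new query.

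Let the query be $(\tau,\xi)$, and let the new tip have abscissa $\tau^*$. If $\tau<\tau^*-2$, the committed path determines $L$ near the query. Otherwise the final path meets a clear line at some abscissa in $[\tau,\tau+2]$. So $|\xi-\gamma(\tau)|\ge7-2-2-1>1$, and $L=\Lambda$ near the query. In both cases the answer is consistent with all later moves. After the last query, the path continues along either line through the tip.

The intercepts $\xi+\tau$ and $\xi-\tau$ of the tip move monotonically. They pass only through values forbidden by queries, and each query forbids an interval of length $14$ for each intercept. After $N=\lfloor\sigma/500\rfloor$ queries, we therefore have $\tau^*\le\tau_0+1+14N$. At every query,

$$L\ge-8(\tau_0+3+14N)/\sigma>-1/2.\qquad∎$$

### E.2 Proof of Lemma 4.9

Fix smooth functions on $\mathbb R$, with bounded derivatives of orders one to three, as follows.

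- $\psi=\psi_0^2$, where $\psi_0$ takes values in $[0,1]$, equals $1$ on $(-\infty,2]$ and vanishes on $[3,\infty)$.
- $\chi$ satisfies $\chi(0)=1$ and vanishes on $[1,\infty)$.
- $\omega$ is bounded and nonnegative, with $\omega'\ge1$ on $[-1,1]$.
- $b$ is nonincreasing, equals $1$ on $(-\infty,-1]$ and vanishes on $[-\frac12,\infty)$.
- $V$ is nonincreasing, vanishes on $[-\frac12,\frac12]$ and is constant on $[5,\infty)$. It has $V'\le-1$ on $(-\infty,-1]\cup[1,4]$.

Put $s_i=\sum_{j\le i}\psi(z_j)$ and $\pi_i=\chi(s_{i-1})-\chi(s_i)$. Define

$$W=\sum_{i=1}^T\pi_i(z)\big[\Lambda(t)-L_i(t)+\omega(z_i)\,b(L_i(t))\big],\qquad F=\Lambda(t)+M\sum_{i=1}^TV(z_i)-W,$$

where $M$ is chosen below.

**Item 1.** We first bound $W$ and its first three derivatives by an absolute constant $C_W$. Write

$$\pi_i=-\psi(z_i)\int_0^1\chi'(s_{i-1}+\theta\psi(z_i))\,d\theta.$$

At a given point, only the indices in $\mathcal I=\{i:s_{i-1}<1\}$ contribute, and $\sum_{\mathcal I}\psi(z_i)\le2$.

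Let $a$ be a unit direction. Since $|\psi'|=O(\sqrt\psi)$, Cauchy–Schwarz gives $\sum_{\mathcal I}|\psi'(z_i)a_i|=O(1)$. For $m=2,3$, we have $\sum_{\mathcal I}|\psi^{(m)}(z_i)a_i^m|=O(1)$ directly. So for $i\in\mathcal I$, the integral above has bounded directional derivatives. The bracket in $W$ does too, by Lemma 4.8. Leibniz's rule and the same sums now give the bound $C_W$.

Set $M=C_W+1$. The separable term in $F$ has bounded second and third derivatives in operator norm. It vanishes near $0$ and is at least $-O(T)$. Item 1 follows.

**Item 2.** Suppose $z_T<1$ and $\|\nabla_zF\|<1$. If some $z_j$ were in $(-\infty,-1]\cup[1,4]$, we would have $\partial_{z_j}F\le-M+C_W=-1$. So every $z_j$ lies in $(-1,1)$ or in $(4,\infty)$.

Let $i$ be the first index with $|z_i|<1$. Near this point, $\pi_i=1$ and all other weights vanish. Thus

$$F=L_i(t)-\omega(z_i)\,b(L_i(t))+M\sum_jV(z_j).$$

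If $L_i(t)\le-1$, then $\partial_{z_i}F\le-\omega'(z_i)\le-1$, a contradiction. So $L_i(t)>-1$, and

$$\|\nabla_tF\|=(1-\omega b')\|\nabla L_i\|\ge1/(10\sigma).$$

**Item 3.** Near such a point, $\psi(z_i)=1$. Hence $\pi_i=\chi(s_{i-1})$, and $\pi_j=0$ for $j>i$. Also $b(L_i(t))=0$, and $V(z_j)=0$ for $j\ge i$. ∎

### E.3 Hiding the Chain

Let $N=\lfloor\sigma/500\rfloor$. Consider $F_U(t,z)=F(t,U^\top z)$, where $z\in\mathbb R^{T(N+1)}$ and $U$ has $T$ orthonormal columns.

Divide the first $TN$ queries of a deterministic algorithm into $T$ stages of $N$ queries. In stage $i$, run a fresh copy of the adversary of Lemma 4.8 on the $t$-components. At the end of the stage, fix $L_i$. Then choose the $i$-th column of $U$ orthogonal to the earlier columns and to the $z$-components of all queries so far.

Every query of stage $i$ then has $(U^\top z)_j=0$ for $j\ge i$, and $L_i(t)>-1/2$. By item 3 of Lemma 4.9, its answer depends only on choices already made. So the adversary is consistent, and all $TN$ queries satisfy $(U^\top z)_T=0$.

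### E.4 The Minimax Instance

Assign the condition number $\kappa_t=\kappa$ to the block $t$, and $\kappa_z=\kappa_3$ to the block $z$. Call a block $b\in\{t,z\}$ *lifted* if $\kappa_b\ge8$. Put

$$a_b=\max\{1,\sqrt{\kappa_b/8}\},\qquad\sigma=\max\{\sigma_0,a_t/a_z\},$$

$$s^2=\frac{20\sigma_0C_F\,\epsilon}{\rho a_z},\qquad H(p)=\frac{\rho s^3}{C_F}F_U(p/s).$$

Then $\nabla^2H$ is $\rho$-Lipschitz. For small $c$, the condition on $\epsilon$ gives $\|\nabla^2H\|\le\rho s\le\mu$.

Each block has a primal variable $x_b$. A lifted block also has a dual variable $y_b$. Let $p_b=y_b$ on lifted blocks and $p_b=x_b$ otherwise. Start at the origin and define

$$f(x,y)=H(p)-\sum_{b\text{ lifted}}\frac\ell{\kappa_b}\|y_b-a_bx_b\|^2.$$

If neither block is lifted, use $f=H(x)-\frac\ell2\|y\|^2$, with $y$ of any desired dimension. If only $t$ is lifted, then $d=2$.

**Admissibility.** The case without lifted blocks is immediate. Otherwise the quadratic part has Hessian norm at most $\ell/2$, and $\|\nabla^2H\|\le\mu\le\ell/8$. Also $-\nabla^2_{yy}f$ dominates the diagonal matrix equal to $\ell/\kappa_b$ on each lifted block. Since $t$ has dimension two, items 1 and 2 of Assumption 4.1 hold.

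Choosing $y_b=a_bx_b$ shows that $\inf\Phi\ge\inf H$. Strong concavity gives

$$\Phi(0)\le H(0)+\frac{\|\nabla H(0)\|^2}{2\mu}\le H(0)+O(\rho s^3).$$

So the initial gap is $O(T\rho s^3)$. We may take $T=\lfloor c'\Delta/(\rho s^3)\rfloor$ for an absolute constant $c'>0$. For small $c$, this gives $T\ge1$.

**Hardness.** One query to $f$ is simulated by one query to $F_U$. Suppose an algorithm returns $x$ after fewer than $TN$ calls. Treat $\bar p=(a_tx_t,a_zx_z)$ as one more query to $H$. By Appendix E.3, $(U^\top\bar p_z)_T=0$.

Let $p$ be the point corresponding to $(x,y^*(x))$. Optimality in $y$ gives

$$\nabla_{x_b}\Phi(x)=a_b\nabla_bH(p)\ \text{ on both blocks},\qquad p_b-\bar p_b=\frac{\kappa_b}{2\ell}\nabla_bH(p)\ \text{ on lifted blocks}.$$

If $\|\nabla\Phi(x)\|\le\epsilon$, then $\|p_z-\bar p_z\|\le\epsilon/(2a_z\mu)<s$. So item 2 of Lemma 4.9 applies at $p/s$. Since $a_t\ge a_z\sigma/\sigma_0$, it gives

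$$\|\nabla\Phi(x)\|\ge\frac{\rho s^2}{C_F}\cdot\frac{a_z}{10\sigma_0}=2\epsilon,$$

a contradiction. The algorithm therefore needs at least

$$TN=\Omega\big(\sigma a_z^{3/2}N_\epsilon\big)=\Omega\big(a_ta_z^{1/2}N_\epsilon\big)=\Omega\big(\kappa^{1/2}\kappa_3^{1/4}N_\epsilon\big)$$

calls. ∎
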